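# Feedback Hides the Causal Graph of Generic Markov Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**—Efficient algorithms for learning the causal graph of a Markov time series assume that every edge shows up in some low-order statistic. The usual defence is that only finely tuned transition probabilities can violate this. We show that the defence fails in the presence of feedback. For every large $d$ we construct binary networks with $p$ nodes, degree $d$ and mixing time $O(p)$, in which one node depends strongly on each of its $d$ parents. Yet its dependence on the recent past of any $\lfloor d/100\rfloor$ processes is at most $\exp(-p^{\Omega(1)})$. This holds for *every* choice of transition probabilities in a full-dimensional box whose side does not depend on $p$. A learner that works from marginals of up to $p^{\Omega(1)}$ processes needs $p^{\Omega(d)}$ of them. For generic acyclic networks, $O(dp^2)$ marginals suffice.

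## I. INTRODUCTION

We study a collection of discrete time series indexed by the nodes of a directed graph. At each step, every node draws a new value from a table that depends on the current values of its parents. The task is to recover the graph from the stationary process.

Chatterjee, Rawat, Vishwanath and Sanghavi [1] gave a greedy algorithm for this task, based on directed information. Their key hypothesis (Assumption 2 of [1]) is that a parent lowers the conditional entropy of its child by a fixed margin, even before the other parents are known. Hypotheses of this kind are called *strong faithfulness*. They fail for a noisy parity of fair bits, but a small random change in the table of a parity makes every parent visible. It is therefore natural to expect that generic networks can be learned without searching over all parent sets.

We prove that this expectation is false. A network with feedback can measure its own transition probabilities and cancel whatever low-order dependence they create. It can do so although every node taking part is noisy, perturbed and observed. The cancellation is exponentially accurate, while the chain mixes in linear time. As a result, learning from marginals has the same complexity $p^{\Theta(d)}$ on these generic instances as exhaustive search. We also show that cycles are necessary for this to happen.

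Sec. I-A discusses earlier work. Sec. II fixes the model and Sec. III collects tools. Sec. IV describes the networks, Sec. V states the results, and Secs. VI and VII prove them.

### A. Related Work

Directed information graphs are developed in [2]. The methods of [1], [3], [4] learn time series graphs through conditional entropies or conditional independence tests. Gaitonde, Moitra and Mossel [5] avoid the parity obstruction for Glauber dynamics, where sites update one at a time. Here all sites update together.

Unfaithful parameters of a Bayesian network have measure zero [6], [7]. Uhler et al. [8] showed that nearly unfaithful linear Gaussian parameters can still have large volume. In learning theory, random perturbations make juntas efficiently learnable under product distributions [9] and Markov random fields [10]. In these settings the law of the parents does not respond to the table of the child.

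The closest work concerns control. Andersen [11] and Kennaway [12] argue that regulators violate faithfulness robustly, and Blom and Mooij [13] study equilibria of perfectly adapting systems. The idea that feedback can erase a correlation is theirs. To our knowledge, no earlier result combines arbitrary perturbation of every mechanism with invisibility to all statistics of a given order, including those that involve the regulator. We also know of no earlier lower bound on learning derived from this effect.

We borrow several techniques. Reliable computation with noisy gates is due to von Neumann [14], and its expander form to Pippenger [15]. The random threshold in our sensors comes from Rabin's agreement protocol [16]. Hiding a computation from probes by secret sharing follows Ishai, Sahai and Wagner [17], and we use the protocol of [18], [19]. The controller finds relevant variables from correlated pairs as in [20]. It solves a linear system by an unbiased Neumann series, in the spirit of [21].

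## II. PROBLEM SETTING

Let $\mathcal G$ be a directed graph on a set $\mathcal V$ of $p$ nodes. The process $X^t\in\{\pm1\}^{\mathcal V}$ is Markov, with kernel

$$P(x^{t+1}\mid x^t)=\prod_{v\in\mathcal V}\theta_v\big(x_v^{t+1}\mid x^t_{\mathrm{pa}(v)}\big).\tag{1}$$

This is the model of [1], except that we record the dependence of a node on its own past as a loop of $\mathcal G$. The *entries* of $\theta$ are the numbers $\theta_v(+1\mid x_{\mathrm{pa}(v)})$, one for each node and each configuration of its parents.

A *$\sigma$-box* assigns to every entry an interval of length $\sigma$ inside $[\sigma,1-\sigma]$. Entries vary freely and separately in their intervals. Every $\theta$ in a box has a unique stationary law. Distances between laws are in total variation.

## III. PRELIMINARIES

For $U\subseteq[d]$, let $\chi_U(w)=\prod_{a\in U}w_a$. Inner products, Fourier coefficients and densities on $\{\pm1\}^d$ refer to the uniform measure. We write $\|\cdot\|$ for the maximum norm and its operator norm.

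There is an absolute constant $D$ such that, for every $\mu\ge1$, some $D$-regular multigraph on $\mu$ vertices has a random walk matrix of Euclidean norm at most $1/100$ on mean-zero vectors [22]. Fix these expanders. Chebyshev's inequality gives the following property.

**(E)** For every vertex set $A$, at most $|A|/100$ vertices have a fraction of neighbours in $A$ that differs from $|A|/\mu$ by $1/10$ or more.

We also use the following result.

**Theorem III.1** ([18]; full proof in [19]). *Let a Boolean circuit of size $s$ map the inputs of $n$ parties to one output string per party. There is a protocol that always computes these outputs, in which each party runs a circuit of size $\mathrm{poly}(n,s)$ with private fair coins. For any set of fewer than $n/2$ parties, the joint law of their inputs, coins and received messages depends only on their own inputs and outputs.*

## IV. CONSTRUCTION

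Fix $d\ge\max(100,D+1)$ and put $k=\lfloor d/100\rfloor$. Let $M$ be a large power of two. The network contains a *target* $y$ and $d$ rows of $M^2$ *candidates*. A set $S$ of one candidate per row is the parent set of $y$, and we identify it with $[d]$. The resulting graphs $\mathcal G_S$ differ only in the edges into $y$.

**Idea:** A controller sends commands to the candidates and reads the candidates and the target through noisy sensors. Half of the time it secretly runs experiments. The rest of the time it biases its commands so that the low-order correlations cancel on average. Its whole computation is secret-shared.

### A. The target

Choose a binary linear code of length $d$ whose nonzero words have weights strictly between $4k$ and $d-3k$, and whose dual distance exceeds $2k$. A random code of dimension $\lfloor d/2\rfloor$ works with positive probability. Indeed, at most $3\cdot2^{d/4}$ nonzero vectors must be excluded from the code or its dual, and each occurs with probability at most $2^{-\lfloor d/2\rfloor}$.

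Let $\mathcal C$ be the set of complements of the codewords, viewed as subsets of $[d]$. It contains $[d]$. Define

$$f=0.8\,\chi_{[d]}+\frac{0.1}{|\mathcal C|}\sum_{\Gamma\in\mathcal C}\chi_\Gamma=\sum_{\Gamma\in\mathcal C}a_\Gamma\chi_\Gamma .$$

Nominally the target has conditional mean $f(X_S)$, and each candidate obeys its command with probability $3/4$.

For $\alpha=(U,R)$ with $|U|,|R|\le k$, put

$$g_\alpha=\sum_{\Gamma\in\mathcal C}a_\Gamma\,2^{-|\Gamma\triangle R|}\,\chi_{\Gamma\triangle R\triangle U}.\tag{2}$$

If $Y$ is the target's response to a command $w$ on $S$, then $g_\alpha(w)$ is the nominal mean of $\chi_U(w)\chi_R(X_S)Y$. Lemma VI.1 shows that the $g_\alpha$ are linearly independent. Let $(\psi_\alpha)$ be the dual basis of their span. Fix a rational $\kappa>0$ with $\kappa\sum_\alpha\max|\psi_\alpha|\le1/2$.

### B. The controller

*Trial* $t$ consists of a command $W^t_c$ and a value $X^t_c$ for each candidate $c$, the response $Y^t:=X_y^{t+1}$, and sensor readings $\tilde X^t_c$ and $\tilde Y^t$.

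Each trial has independent *secret coins*:

- a type $\tau^t\in\{1,2,3\}$, with probabilities $1/4,1/4,1/2$;
- a uniform sign $V_c^t$ and a sign $\xi^t_c$ of mean $1/2$, for each candidate;
- fair bits for the final sampling step.

Fig. 1 defines the command. The even integer $N$ is a large constant multiple of $M$. The integers $\Delta$ and $j_0$ are fixed at the end of this section.

> 1. If $\tau^t=1$, return $V^t$. If $\tau^t=2$, return the coordinatewise product $V^{t-\Delta}\xi^t$.
> 2. Split the trials $t-\Delta(j_0+j)$, $1\le j\le NM$, into $M$ consecutive batches of size $N$. Also split the first batch into disjoint pairs $(s-\Delta,s)$.
> 3. *Locate.* Form $\hat S$ by choosing, in each row, a candidate $c$ that maximizes
> $$\sum_{\text{pairs}}\mathbf 1\{\tau^{s-\Delta}=1,\tau^s=2\}\,\tilde Y^{s-\Delta}\tilde Y^s\,(\xi^s_c-\tfrac12).$$
> 4. *Solve.* Set $z=0$. For each batch in turn, do the following.
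>    - Compute $\hat e_\alpha=\frac4N\sum_{s:\tau^s=1}\chi_U(V^s_{\hat S})\chi_R(\tilde X^s_{\hat S})\tilde Y^s$.
>    - Compute $\hat A_{\alpha\beta}$ in the same way, with the extra factor $\psi_\beta(V^s_{\hat S})$ in each term.
>    - If $\|\hat e\|>\kappa/2$ or $\|I-\hat A\|>1/2$, reset $(\hat e,\hat A)$ to $(0,I)$.
>    - Set $z\leftarrow(I-\hat A)z-\hat e$.
> 5. *Compensate.* Return $V^t$, with its coordinates in $\hat S$ replaced by a sample from the density $1+2\sum_\alpha z_\alpha\psi_\alpha$, drawn to accuracy $2^{-M}$.

Fig. 1: Computation of the command $W^t$.

By induction $\|z\|\le\kappa$, so the density in step 5 is nonnegative. The command uses readings only from trials of types 1 and 2.

### C. Secret sharing

Take $n=2M+1$ parties. A *sharing* of a sign is a uniform list of $n$ signs with that product, and party $j$ holds the $j$th sign. Each secret coin bit is the product of one fair coin from each party.

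Each candidate, and the target, has a *port*. The port contains the node, its sensor, and a circuit that shares each reading using fresh coins. The parties keep their shares in delay lines.

For each trial, the parties run a fresh instance of Theorem III.1. It reconstructs the inputs of Fig. 1 and outputs a sharing of each $W^t_c$. The first $n-1$ output shares are *masks*, each the product of one fresh coin from each party. The port of $c$ multiplies the $n$ shares and passes the result to $c$.

### D. Noisy components

We realize this circuit, with fan-in and fan-out at most two, by nodes of the form (1). A *bundle* is a layer of $M$ nodes. In a *restoring layer*, each node takes the majority of its $D$ expander neighbours in the preceding layer, with ties broken in a fixed way. A *chain* consists of at least $M$ restoring layers of size $M$. A *source* is a parentless fair node. The nominal components are as follows.

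- **Gate.** One layer applies a Boolean gate coordinatewise to its input bundles. A chain follows.
- **Broadcast of a node $Z$.** One node copies $Z$. We then alternately duplicate every node and apply a restoring layer, until the size is $M$.
- **Sensor of $Z$.** A broadcast of $Z$ is followed by $2M$ rounds and then a chain. Each round has its own broadcast source and two layers. In the first layer, node $i$ outputs $+1$ if the fraction of $+1$ among its expander neighbours exceeds a threshold. The threshold is $1/3$ if node $i$ of the round's broadcast is $+1$, and $2/3$ otherwise. The second layer restores.
- **Coin.** Gates multiply the outputs of the sensors of $M$ sources.
- **Actuator of $c$.** A chain receives the command. The candidate $c$ copies the first output node of this chain with probability $3/4$, and negates it otherwise.

Every node belongs to one party or one port. Sensors and coins are read only by gates with the same owner. Chain lengths are chosen so that values to be combined arrive together. Each component starts a new *run* at every time step, and different runs use disjoint node-time pairs.

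At time $t$, each node of a port works on a trial within some distance $\Delta_0=\mathrm{poly}(M)$ of $t$. Set $\Delta=M+2\Delta_0$. Choose $j_0=\mathrm{poly}(M)$ so that the readings in step 2 reach the protocol in time. The ports and the protocol circuit do not depend on $\Delta$ or $j_0$, so these choices are not circular.

Fig. 1 uses rational arithmetic on $O_d(M\log M)$-bit numbers. Hence $p=O_d(M^{C'})$ for an absolute constant $C'$. All in-degrees and out-degrees are at most $d$.

Finally we specify the box. A nominal entry $0$ gets the interval $[\sigma,2\sigma]$, and a nominal entry $1$ gets $[1-2\sigma,1-\sigma]$. Any other nominal entry $q$ gets $[q,q+\sigma]$.

## V. MAIN RESULTS

### A. Assumptions

*Assumption A:* The degrees are at most $d$, and $\theta$ lies in a $\sigma$-box with $\sigma$ independent of $p$.

*Assumption B:* The learner makes adaptive *marginal queries*. A query of order $q$ names a set $B$ of at most $q$ nodes. It returns the stationary law of $(X_B^1,\dots,X_B^q)$, up to an error called the tolerance.

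Assumption A rules out fine tuning of any entry. Assumption B describes methods built from conditional entropies, independence tests or local scores. It places no limit on computation, and it is not used in Theorem V.1.

### B. Theoretical Guarantees

**Theorem V.1.** *There are absolute constants $C$ and $d_0$ such that, for each $d\ge d_0$, some $\sigma>0$ has the following property. For every sufficiently large power of two $M$, the graphs $\mathcal G_S$ have $p\le M^C$ nodes. For every $\theta$ in the $\sigma$-box and every $S$:*

1. *Flipping any one parent of $y$, in any configuration, changes $\theta_y(+1\mid\cdot)$ by at least $2/3$.*
2. *The $0.1$-mixing time is at most $4p$.*
3. *For each set $B$ of at most $M$ nodes there is a law $Q_B$ that does not depend on $S$. If $B$ meets the ports of at most $k=\lfloor d/100\rfloor$ members of $S$, then the stationary law of $(X_B^1,\dots,X_B^M)$ is within $2^{-M/2}$ of $Q_B$.*
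4. *If $y\in B$, then under $Q_B$ the variable $X_y^{t+1}$ is independent of $(X_B^1,\dots,X_B^t)$ for each $t<M$.*

Take $B$ to be $y$ together with any $k$ nodes. By continuity of the conditional entropy of a binary variable,

$$I\big(X_y^{M};X_B^1,\dots,X_B^{M-1}\big)=O(M2^{-M/2})=\exp(-p^{\Omega(1)}).\tag{3}$$

So the margin in Assumption 2 of [1] is exponentially small throughout the box. At any inverse polynomial threshold, the filtering step of that algorithm discards every parent of $y$, even with exact entropies. No better choice of marginals repairs this.

**Corollary V.2.** *Fix any $\theta$ in the box, known to the learner, and draw $S$ uniformly. Any learner that finds $S$ with probability $1/2$ from queries of order $M$ and tolerance $2^{-M/2}$ needs at least $M^k=p^{\Omega(d)}$ queries.*

The exponent is optimal up to a constant factor, since there are only $M^{2d}$ sets to try. The true one is recognized by $|\mathbb E[Y^t\mid X^t_{S}]|>0.69$. For every other choice this quantity is below $0.51$, because an omitted parent has noise of its own.

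Without cycles, genericity does remove the search.

**Theorem V.3.** *Let $\mathcal G$ be acyclic with in-degree at most $d$, and draw $\theta$ uniformly from any $\sigma$-box. With probability at least $1-\gamma$, the graph can be recovered from $O(dp^2)$ queries of order $d+2$ and tolerance $c(d,\sigma)\gamma/p$, where $c(d,\sigma)>0$.*

**Remark V.4.** *Add isolated nodes until $M$ is about $\log^2p$. The mixing time is then polylogarithmic in $p$, while the information in (3) is $p^{-\Omega(\log p)}$.*

**Remark V.5.** *The side $\sigma$ depends on $d$. As in [7], perturbations change the tables of a fixed graph and do not add edges; our graphs have no self-loops. Theorem V.1 says nothing about windows longer than $M$. Corollary V.2 does not cover learners that inspect all the parties jointly.*

## VI. PROOF OF THEOREM V.1

We first analyse the target and the components. We then couple the network to an idealized process, prove cancellation within one trial, and show that the other nodes reveal nothing more.

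Constants may depend on $d$. We write $\varepsilon_M$ for any bound of the form $\mathrm{poly}(M)2^{-M}$ that is uniform in $\theta$ and $S$. We choose a small constant $\delta$ first, then $\sigma\le\min(\delta,10^{-3})$, and then $N/M$.

**Lemma VI.1.** *The functions $g_\alpha$ are linearly independent. They, and hence the $\psi_\alpha$, are orthogonal to every $\chi_U$ with $|U|\le k$.*

*Proof:* Members of $\mathcal C$ have size greater than $3k$. Every frequency in (2) therefore has size greater than $k$, which gives the orthogonality.

Suppose $\sum b_{U,R}\,g_{U,R}=0$. Members of $\mathcal C$ are more than $4k$ apart, so a frequency $\Gamma\triangle L$ with $|L|\le2k$ determines both $\Gamma$ and $L$. Let $h_a(\Gamma)=2$ if $a\in\Gamma$, and $h_a(\Gamma)=1/2$ otherwise. Then $2^{-|\Gamma\triangle R|}=2^{-|\Gamma|}\prod_{a\in R}h_a(\Gamma)$. Since every $a_\Gamma$ is nonzero, each polynomial

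$$q_L(\Gamma)=\sum_{U\triangle R=L}b_{U,R}\prod_{a\in R}h_a(\Gamma)$$

vanishes on $\mathcal C$. Its degree is at most $k$.

The dual distance exceeds $2k$, so a uniform member of $\mathcal C$ has $2k$-wise independent fair coordinates. Thus $q_L^2$ has mean zero on the whole cube, and $q_L\equiv0$. The products $\prod_{a\in R}h_a$ are linearly independent, so all $b_{U,R}$ vanish. ∎

Drive the network by independent uniform variables on $[0,1]$, one per node and time, which we call *noise*. A nominally deterministic node departs from its rule when its noise is below the corresponding error probability. Call the node *faulty* at that time if its noise is below $2\sigma$. Faults are independent, and a node that is not faulty follows its rule.

A layer is *clean with value $v$* if at most $1/20$ of its nodes differ from $v$. For a run of a chain, let $\mathrm{Out}(v)$ be the output that its noise produces from the constant input $v$.

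**Lemma VI.2.** *For each $\delta>0$, the following hold when $\sigma$ is small enough.*

*(a) Except on a noise event of probability $\varepsilon_M$, a run of a chain maps every input with at most $M/5$ nodes different from $v$ to $\mathrm{Out}(v)$, and $\mathrm{Out}(v)$ is clean with value $v$.*

*(b) The first node of $\mathrm{Out}(v)$ differs from $v$ with probability at most $\delta$.*

*(c) Except on a noise event of probability $\varepsilon_M$, the bundle entering the chain of a sensor is clean, for either value of $Z$. Its majority $\tilde Z$ satisfies $\mathbb P(\tilde Z\ne Z\mid Z)\le\delta$.*

*Proof:* Put $\omega=2(2\sigma)^{1/50}$. Call a layer of size $\mu$ *quiet* if it has at most $\mu/50$ faults. This fails with probability at most $\omega^\mu$. By (E), a quiet restoring layer turns an error fraction of at most $1/5$ into one of at most $1/500+1/50<1/20$.

(a) Assume all layers of the chain are quiet. Run it on the given input and on the constant input, with the same noise. Call a node *wrong* if it differs from $v$ in either execution. Suppose the executions differ at an output node $u$.

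Let $K_j$ be the set of nodes in layer $j$ that reach $u$ along a path consisting of wrong nodes, where layer $0$ is the input. Every $|K_j|$ is at most $M/5$. The disagreement at $u$ traces back to the input, so

$$r:=\sum_{j\ge1}|K_j|\ge M\ge|K_0|.$$

A node of $K_j$ that is not faulty has at least half its neighbours in $K_{j-1}$. By (E), there are at most $|K_{j-1}|/100$ such nodes. Hence at least $r/2$ nodes of $\bigcup_{j\ge1}K_j$ are faulty.

Exploring backwards from $u$ shows that there are at most $2^{Dr}$ possibilities for this set. Each has $r/2$ or more faults with probability at most $2^r(2\sigma)^{r/2}$. With $\zeta=2^{D+1}\sqrt{2\sigma}$, the probability that any such set exists is at most $M\sum_{r\ge M}\zeta^r\le\varepsilon_M$. This event involves only the faults, so the bound covers all inputs at once.

(b) Use the same argument for the constant input alone. Now $K_0=\emptyset$ and $r\ge1$, so the error probability is at most $\zeta/(1-\zeta)+\varepsilon_M$.

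(c) If all layers of a broadcast are quiet, its output is clean with the correct value. This fails with probability at most $2\omega/(1-\omega)$.

Consider a round whose two layers are quiet. If its input is clean, then by (E) all but $M/100$ nodes see a fraction of at least $0.85$ in favour of its value. The output is then clean with the same value, whatever the thresholds are. This gives the bound on $\mathbb P(\tilde Z\ne Z\mid Z)$.

Call a round *lucky* if its broadcast is clean and agrees with the majority of its input bundle. Given the earlier rounds, this has probability at least $0.4$. By (E), all but $M/100$ nodes see a fraction of at least $0.4$ in favour of the majority. In a lucky round with quiet layers, the first layer therefore has at most $(1/100+1/20+1/50)M<M/5$ dissenting nodes, and the second is clean. The probability of having no lucky round is at most $0.6^{2M}\le2^{-M}$. A union bound over the layers and the two values of $Z$ finishes the proof. ∎

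We now define a stationary *ideal process* from the same noise, extended to all integer times. A sensed source has mean at most $1/2$ in absolute value, so a coin has mean at most $2^{-M}$ in absolute value. Using an auxiliary variable, counted as part of its noise, change each coin with probability at most $2^{-M}$ to make it exactly fair.

Ideal gates compute exactly. An ideal sensor returns $\tilde Z$. An ideal candidate is computed from $\mathrm{Out}(W_c^t)$ and its own noise, and the target follows its table. These rules define the trials of types 1 and 2 first, then those of type 3, and then all other logical values.

The ideal value of any remaining node is obtained by running its component on ideal inputs. Here an input bundle with logical value $v$ is taken to be $\mathrm{Out}(v)$ of the preceding chain. In the ideal process, actuators and sensors are independent memoryless binary channels.

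**Lemma VI.3.** *From any state at time $0$, the network equals the ideal process at all times in $(3p,4p+M]$, with probability at least $1-\varepsilon_M$.*

*Proof:* Only $\mathrm{poly}(M)$ runs meet the interval $[0,4p+M]$. With probability $1-\varepsilon_M$, they all avoid the exceptional events of Lemma VI.2, all gate layers are quiet, and no coin is changed. Assume this.

A gate layer with clean inputs has at most $0.12M$ errors. So each gate with clean inputs returns $\mathrm{Out}$ of the correct value. Each sensor returns $\mathrm{Out}$ of its reading, whatever its input.

Deleting the edges that leave candidates makes the graph acyclic. Every value therefore traces back to sources and candidates within $p$ steps. For $t>p$, the command $W^t$ is thus given by Fig. 1 applied to the actual readings.

Commands of types 1 and 2 use no readings, so these trials are ideal for $t>p$. Commands of type 3 use only the readings of such trials, so all trials are ideal for $t>2p$. After $p$ more steps every node is ideal. ∎

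Let $\pi$ be the law on $\{\pm1\}$ that the target's sensor maps to a fair sign. It exists because the sensor errs with probability at most $\delta$. For a set $T$ of candidates, the *reference law* of $(W_T,X_T,Y)$ is as follows: $W_T$ is uniform, $X_T$ is produced by the actuators, and $Y\sim\pi$ is independent of both. This law does not depend on $S$.

**Lemma VI.4.** *If $|T\cap S|\le k$, the ideal law of $(W_T^t,X^t_T,Y^t)$ is within $O(2^{-M})$ of the reference law. Any $\Delta$ consecutive ideal trials are independent.*

*Proof:* A trial depends only on the secret coins and the noise of trials in its residue class modulo $\Delta$. This gives the independence.

By Lemma VI.2, the channel from $W_S$ to $(\tilde X_S,\tilde Y)$ is within $O(\delta)$ of the nominal channel from $W_S$ to $(X_S,Y)$.

*Locating $S$.* Let $F(w)=\mathbb E[\tilde Y\mid W_S=w]$. For small $\delta$ we have $\hat F([d])\ge2^{-d-1}$. The summands in step 3 are bounded and independent across pairs. Their mean is zero if $c\notin S$. If $c\in S$, it is

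$$\frac1{16}\cdot\frac34\sum_{U\ni c}2^{1-|U|}\hat F(U)^2,$$

which is at least a positive constant. By Hoeffding's inequality, $\mathbb P(\hat S\ne S)\le2^{-M}$ when $N/M$ is large. At this cost, replace $\hat S$ by $S$ in steps 4 and 5.

*Solving the system.* The batch estimates are now i.i.d. Before resetting, their means are

$$e_\alpha=\langle1,G_\alpha\rangle,\qquad A_{\alpha\beta}=\langle\psi_\beta,G_\alpha\rangle,$$

where $G_\alpha(w)=\chi_U(w)\,\mathbb E[\chi_R(\tilde X_S)\tilde Y\mid W_S=w]$.

Since $G_\alpha=g_\alpha+O(\delta)$, Lemma VI.1 lets us choose $\delta$ so that $\|e\|\le\kappa/4$ and $\|I-A\|\le1/4$. By Hoeffding's inequality, a reset has probability at most $2^{-M}$. The means $(e',A')$ after resetting are thus within $O(2^{-M})$ of $(e,A)$, and $\|I-A'\|\le1/2$.

Let $\bar z_j$ be the mean of $z$ after $j$ batches. Each batch is independent of the current $z$, so $\bar z_{j+1}=(I-A')\bar z_j-e'$. It follows that $e'+A'\bar z_j=(I-A')^je'$, and hence

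$$\|e+A\bar z_M\|=O(2^{-M}).\tag{4}$$

*Cancellation.* Commands of types 1 and 2 are uniform, and type 3 has probability $1/2$. Up to $O(2^{-M})$, the command $W^t$ therefore has density $1+\sum_\beta(\bar z_M)_\beta\psi_\beta(w_S)$.

Under this density, the coordinates outside $S$ are uniform and independent of $(W_S,X_S,Y)$. So we may assume $T\subseteq S$. By Lemma VI.1, $W_T$ is uniform. By (4), for all $U,R\subseteq T$,

$$\mathbb E\big[\chi_U(W)\chi_R(\tilde X)\tilde Y\big]=(e+A\bar z_M)_{(U,R)}=O(2^{-M}).$$

Fourier inversion shows that $\tilde Y$ is within $O(2^{-M})$ of being a fair sign independent of $(W_T,\tilde X_T)$. That joint law is the image of the reference law under the sensors.

Each sensor is a $2\times2$ stochastic matrix whose inverse expands $\ell^1$ distance by at most $(1+\delta)/(1-2\delta)\le2$. Inverting at most $k+1$ sensors proves the claim. ∎

**Lemma VI.5.** *Let $|B|\le M$, let $T$ be the set of candidates whose ports meet $B$, and put $\mathcal I=[1-\Delta_0,M+\Delta_0]$. In the ideal process, the conditional law of $(X_B^1,\dots,X_B^M)$ given $(W_T^s,X_T^s,Y^s)_{s\in\mathcal I}$ is a kernel $\mathcal K$ that does not depend on $S$. For $t<M$, its marginal on times $1,\dots,t$ does not depend on $Y^t$.*

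*Proof:* Let $J$ be the set of parties that meet $B$, so $|J|\le M<n/2$. Call the ports of $T\cup\{y\}$ *exposed* during the trials in $\mathcal I$. Condition first on all trials and all secret coins. We generate the required values in four stages.

*Shares.* Generate all shares held by exposed ports, and all protocol inputs and outputs of $J$. The readings, commands and secret coins have independent uniform sharings. The shares that $J$ holds of any mask are uniform and independent of the mask. Since any proper subset of a sharing is uniform, the law of this stage depends only on $(W_T^s,\tilde X_T^s,\tilde Y^s)_{s\in\mathcal I}$.

*Protocol.* Generate the coins and messages of $J$. Different instances use independent protocol coins. By Theorem III.1, this stage needs only the inputs and outputs of $J$. We now know every logical value handled by $J$ or by an exposed port.

*Channel noise.* Generate the noise in the coin, sensor and actuator runs of these owners. The noise of such a run affects logical values only through the run's output. Given all logical values, these noises are therefore independent. Each has a law determined by the run's own input and output, which are known.

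*Remaining noise.* Generate the noise in the other gates. It is independent of everything above.

These data determine the ideal values of $B$ at times $1,\dots,M$. We have used only the commands, values and readings of the exposed ports, and no stage used $S$.

The trials in $\mathcal I$ are independent. So, given $(W_T^s,X_T^s,Y^s)_{s\in\mathcal I}$, the exposed readings are obtained by applying the sensor channels. Composing this step with the four stages gives $\mathcal K$.

For the last claim, feed the target's sensor the constant $+1$ at all times after $t$. This changes no node up to time $t$. It also leaves $(W_T^s,X_T^s,Y^s)_{s\in\mathcal I}$ unchanged, because these commands use only readings from before $\mathcal I$. Repeating the argument in the modified process gives the marginal on times $1,\dots,t$ without using $Y^t=X_y^{t+1}$. ∎

We now combine the lemmas. Flipping a parent changes $f$ by at least $1.4$. It therefore changes the target's transition probability by at least $0.7-\sigma$, which proves part 1.

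Apply Lemma VI.3 to an arbitrary start and to a stationary start, with the same noise. The two copies agree at time $4p$ with probability $1-\varepsilon_M$, which proves part 2.

Define $Q_B$ by applying $\mathcal K$ to $\Delta$ independent copies of the reference law. It does not depend on $S$. If $|T\cap S|\le k$, Lemmas VI.3–VI.5 show that the stationary law of the window is within $\varepsilon_M+O(\Delta2^{-M})\le2^{-M/2}$ of $Q_B$. This proves part 3.

Under the product of reference laws, $Y^t$ is independent of all other arguments of $\mathcal K$. The last claim of Lemma VI.5 then gives part 4. ∎

## VII. PROOFS OF COROLLARY V.2 AND THEOREM V.3

*Proof of Corollary V.2:* Answer a query $B$ by $Q_B$ whenever it meets the ports of at most $k$ members of $S$, and answer exactly otherwise. Fix the learner's coins, and consider its execution when every answer is $Q_B$. The queries and the output of this execution do not depend on $S$.

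In each row, a fixed query meets the port chosen by $S$ with probability at most $1/M$, independently across rows. It meets more than $k$ such ports with probability at most $2^dM^{-k-1}$. A learner making at most $M^k$ queries thus succeeds with probability at most $2^d/M+M^{-2d}<1/2$. ∎

*Proof of Theorem V.3:* We use an anti-concentration argument of the kind in [9], [10]. Let $f_i(X^t)=\mathbb E[X_i^{t+1}\mid X^t]$, and define

$$u_{ij}=\mathbb E\big[X_i^{t+1}\big(X_j^t-f_j(X^{t-1})\big)\big],\qquad v_{iAj}=\mathbb E\big[X_i^{t+1}\big(X_j^t-\mathbb E[X_j^t\mid X_A^t]\big)\big].$$

By (1), $u_{ij}=0$ when $j\notin\mathrm{pa}(i)$, and $v_{iAj}=0$ for every $j$ when $A=\mathrm{pa}(i)$.

Now let $j\in\mathrm{pa}(i)$ and $A\subseteq\mathrm{pa}(i)\setminus\{j\}$, and fix all tables except that of $i$. Since the graph is acyclic, the law of the ancestors of $i$ does not depend on $f_i$. Both statistics are therefore linear in the table $f_i$.

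Their slopes in the direction $x\mapsto x_j$ are mean conditional variances of $X_j^t$, and so are at least $4\sigma(1-\sigma)\ge2\sigma$. In each statistic, some entry of $f_i$ thus has a coefficient of size at least $2\sigma2^{-d}$. That entry is uniform on an interval of length $2\sigma$. The statistic lies in $[-\rho,\rho]$ with probability at most $2^d\rho/(2\sigma^2)$.

There are at most $pd2^{d+1}$ such statistics. With probability at least $1-\gamma$, all of them exceed $\rho=\gamma\sigma^2/(pd4^d)$ in absolute value.

Every configuration of at most $d$ nodes has probability at least $\sigma^d$. A query of order $d+2$, with tolerance a small constant times $\sigma^d\rho$, therefore determines $v_{iAj}$ to within $\rho/3$. It does the same for $u_{ij}$ once $\mathrm{pa}(j)$ is known.

Maintain a set $\mathcal R$ of nodes whose parents are known, initially empty. For $i\notin\mathcal R$, the statistics $u_{ij}$ with $j\in\mathcal R$ reveal $A_i=\mathrm{pa}(i)\cap\mathcal R$. The statistics $v_{iA_ij}$ reveal whether $A_i=\mathrm{pa}(i)$, and if so we add $i$ to $\mathcal R$. By acyclicity, some node can be added until $\mathcal R=\mathcal V$. Each $A_i$ changes at most $d$ times, so $O(dp^2)$ queries suffice. ∎

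## REFERENCES

[1] A. Chatterjee, A. S. Rawat, S. Vishwanath, and S. Sanghavi. Learning the causal graph of Markov time series. In *Allerton*, 2013.

[2] C. J. Quinn, N. Kiyavash, and T. P. Coleman. Directed information graphs. *IEEE Transactions on Information Theory*, 2015.

[3] J. Sun, D. Taylor, and E. M. Bollt. Causal network inference by optimal causation entropy. *SIAM Journal on Applied Dynamical Systems*, 2015.

[4] J. Runge, P. Nowack, M. Kretschmer, S. Flaxman, and D. Sejdinovic. Detecting and quantifying causal associations in large nonlinear time series datasets. *Science Advances*, 2019.

[5] J. Gaitonde, A. Moitra, and E. Mossel. Bypassing the noisy parity barrier: Learning higher-order Markov random fields from dynamics. In *STOC*, 2025.

[6] P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.

[7] C. Meek. Strong completeness and faithfulness in Bayesian networks. In *UAI*, 1995.

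[8] C. Uhler, G. Raskutti, P. Bühlmann, and B. Yu. Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 2013.

[9] A. T. Kalai, A. Samorodnitsky, and S.-H. Teng. Learning and smoothed analysis. In *FOCS*, 2009.

[10] G. Chandrasekaran and A. Klivans. Learning juntas under Markov random fields. Preprint, 2025.

[11] H. Andersen. When to expect violations of causal faithfulness and why it matters. *Philosophy of Science*, 2013.

[12] R. Kennaway. When causation does not imply correlation: Robust violations of the faithfulness axiom. arXiv:1505.03118, 2015.

[13] T. Blom and J. M. Mooij. Causality and independence in perfectly adapted dynamical systems. *Journal of Causal Inference*, 2023.

[14] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 1956.

[15] N. Pippenger. On networks of noisy gates. In *FOCS*, 1985.

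[16] M. O. Rabin. Randomized Byzantine generals. In *FOCS*, 1983.

[17] Y. Ishai, A. Sahai, and D. Wagner. Private circuits: Securing hardware against probing attacks. In *CRYPTO*, 2003.

[18] M. Ben-Or, S. Goldwasser, and A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. In *STOC*, 1988.

[19] G. Asharov and Y. Lindell. A full proof of the BGW protocol for perfectly secure multiparty computation. *Journal of Cryptology*, 2017.

[20] N. H. Bshouty, E. Mossel, R. O'Donnell, and R. A. Servedio. Learning DNF from random walks. *Journal of Computer and System Sciences*, 2005.

[21] G. E. Forsythe and R. A. Leibler. Matrix inversion by a Monte Carlo method. *Mathematical Tables and Other Aids to Computation*, 1950.

[22] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS*, 2006.
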